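# Exact Rank Thresholds for Interventional Causal Representation Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

When observations are a polynomial of degree $p$ in the latent factors, the factors can be identified without a model of their distribution or causal graph. The standard guarantee, due to Ahuja et al. (2023), requires the observed coordinates to span all polynomials of degree at most $p$. How much of this rank is needed? We find the exact worst-case answer in every latent dimension $d\ge2$, even when the learner overestimates the degree. For matching degrees and large $p$, the answer is **two thirds** for affine identification from observational data. It is **one half** for identification up to permutation, shift and scaling from one $do$ intervention per latent. If the decoder has a polynomial left inverse, then $t$ interventions on a latent disentangle it exactly above a fraction $1/(t+1)$. Explicit counterexamples show that these thresholds cannot be lowered by even one.

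## 1 Introduction

Causal representation learning tries to recover latent causal variables $z\in\mathbb R^d$ from observations $x=g(z)$ (Schölkopf et al., 2021). This is impossible without restrictions (Hyvärinen & Pajunen, 1999), and most positive results restrict the distribution of $z$. Ahuja et al. (2023) restrict the decoder $g$ instead. They show that if $g$ is a polynomial of degree $p$, then an autoencoder with a decoder of the same degree recovers $z$ up to an affine map. The supports of interventional datasets then remove the affine mixing.

Their main theorems require the coefficient matrix of $g$ to have full column rank $q=\binom{p+d}{d}$. For general smooth decoders they obtain only approximate identification, using many interventions. *How much rank can be lost before exact identification fails, and how much of the loss can interventions make up?*

A change of latent coordinates escapes the learner when every observed coordinate has low degree in both coordinate systems. Consider the shear $\hat z_1=z_1+z_2^2$. About half of the monomials in $z$ of degree at most $p$ still have degree at most $p$ in $\hat z$. Cancellation adds more: the product $z_1\hat z_1$, for instance, is cubic in both systems. The shared space turns out to have dimension about $2q/3$. We prove that no non-affine change of coordinates shares more, and we solve the same extremal problem under interventional constraints.

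**Contributions.**

- **Observational data.** We find the largest rank at which affine identification can fail, over all injective polynomial decoders and all encoders.
- **One $do$ intervention per latent.** Under a local regularity condition, the threshold falls from two thirds to one half. For identification up to shift and scaling, further interventions do not lower it.
- **Several $do$ interventions.** For decoders with a polynomial left inverse, we find the exact trade-off between rank and the number of interventions needed to disentangle a latent.
- **Extensions.** One half is also the threshold for box-shaped supports. At high degree, one spare code coordinate destroys linear identification even at full rank.

**Table 1.** Largest rank at which identification can fail. The limits are for fixed $d$, matching degrees and $p\to\infty$.

| Data | Polynomial decoder | Identification | Threshold | Limit of threshold$/q$ |
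|---|---|---|---|---|
| Observational | Injective | Affine (Thm. 4.1) | $R_0$ | $2/3$ |
| One $do$ per latent | Injective, regular at a point | Permutation, shift, scale (Thm. 5.3) | $R_1$ | $1/2$ |
| $t$ $do$'s on one latent | Polynomial left inverse | That latent, from one coordinate (Thm. 5.5) | $R_t$ | $1/(t+1)$ |
| Box support | Injective, regular at a vertex | Permutation, shift, scale (Thm. 6.1) | $R_1$ | $1/2$ |

## 2 Related Work

The closest results are Theorems 4.4 and 5.3 of Ahuja et al. (2023). Their Theorem A.5 permits sparse decoders, provided the observations span the latents and certain high powers of them. That condition concerns particular monomials and can fail at rank $q-1$. Later work with polynomial decoders treats soft interventions and unknown latent dimension (Zhang et al., 2023) or multiple domains (Ahuja et al., 2024), and keeps the full-rank assumption. Lachapelle et al. (2023) use additivity of the decoder instead. We know of no earlier determination of the worst-case rank.

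A second line of work allows general nonlinear mixing and uses the densities of a latent causal model (Buchholz et al., 2023; von Kügelgen et al., 2023; Varıcı et al., 2024). Sharp counts of environments are known for linear mixing (Squires et al., 2023; Lee et al., 2026) and for paired data (Cao et al., 2026). Our guarantees use only the supports of unpaired datasets.

In geometric modeling, Hauer et al. (2019) observe that a birational surface parametrization without base points is unique up to a projective map. Base points can already occur at rank $q-1$, and our results allow them. We borrow two standard devices. One is computing a dimension by counting lowest monomials, as in the theory of Okounkov bodies (Lazarsfeld & Mustață, 2009). The other is degeneration by weighted rescaling (Eisenbud, 1995, Ch. 15), which is also used in the study of polynomial automorphisms (e.g., Edo, 2018).

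## 3 Setup: Polynomial Decoders of Deficient Rank

Fix integers $d\ge2$ and $s\ge p\ge2$. In every dataset, $x=g(z)\in\mathbb R^n$. Let $\mathcal Z$ be the support of $z$ in the observational dataset.

**Assumption 3.1.** The map $g:\mathbb R^d\to\mathbb R^n$ is an injective polynomial of degree at most $p$, and $\mathcal Z$ has non-empty interior.

The learner chooses an encoder $f:\mathbb R^n\to\mathbb R^d$ and a decoder $h:\mathbb R^d\to\mathbb R^n$. It outputs the code $\hat z=f(x)$.

**Constraint 3.2.** The decoder $h$ is a polynomial of degree at most $s$, and $h(f(x))=x$ on the support of every dataset.

We place no rank or injectivity condition on $h$. The encoder is arbitrary unless stated otherwise. Define the *rank* of $g$ by
$$r(g)=\dim\operatorname{span}\{1,g_1,\dots,g_n\}\le q.$$
Full column rank implies $r(g)=q$. The rank can be read from the observational data, since $r(g)-1$ is the dimension of the affine hull of $g(\mathcal Z)$.

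For $\alpha\in\mathbb N^d$, where $0\in\mathbb N$, write $|\alpha|=\sum_i\alpha_i$. Our thresholds are
$$
\begin{aligned}
R_0&=\#\{\alpha:\ |\alpha|\le p,\ \ |\alpha|+\alpha_1-\lfloor\alpha_2/2\rfloor\le s\},\\
R_t&=\#\{\alpha:\ |\alpha|\le p,\ \ |\alpha|+t\alpha_1\le s\}\qquad(t\ge1).
\end{aligned}
$$
They satisfy $R_0\ge R_1\ge R_2\ge\cdots$. Lemma A.1 gives the limits in Table 1 and the closed forms
$$
q-R_0=\sum_{j\ge0}\binom{2p-s-3j+d-2}{d-1},\qquad
q-R_1=\sum_{j\ge0}\binom{2p-s-2j+d-2}{d-1}.\tag{1}
$$
Here a term is zero if its upper entry is less than $d-1$. For example, $d=4$ and $p=s=10$ give $q=1001$, $R_0=676$, $R_1=581$ and $R_2=445$.

## 4 First Threshold: Affine Identification

**Theorem 4.1.**

(a) *Suppose Assumption 3.1 holds and $r(g)>R_0$. Then every autoencoder satisfying Constraint 3.2 has $\hat z=Az+c$ on all supports, with $A$ invertible.*

(b) *There are injective polynomials $g$ and $h$, of degrees at most $p$ and $s$, with $r(g)=R_0$ and*
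$$g(z)=h(z_1+z_2^2,z_2,\dots,z_d)\quad\text{for all }z\in\mathbb R^d.$$
*So affine identification fails at rank $R_0$ for every latent distribution allowed by Assumption 3.1.*

Theorems 5.3, 5.8 and 6.3 of Ahuja et al. use full rank only to obtain affine identification. By part (a), they hold for every injective polynomial decoder of rank above $R_0$.

The saving is largest at high degree. For fixed $p=s$ and large $d$, equation (1) gives $1-R_0/q\sim p/d$, so nearly full rank is necessary in the worst case. Equation (1) also gives the cost of overestimating the degree: full rank suffices exactly when $s<2p$.

The proof is in Appendix A.1. Suppose a change of coordinates bends some line. Magnifying the bend, at one rate along the line and another across it, turns the map into a shear in the limit. The space of shared polynomials can only grow in this limit, so shears are the worst case. Maps that bend no line through the base point are handled by a separate argument, based on birationality.

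## 5 Rank Thresholds with Interventional Data

A *$do$ intervention* on $z_i$ is a dataset whose latent support lies in a hyperplane $\{z_i=c\}$ and has non-empty interior there. Following Ahuja et al., the learner imposes the same geometry on its code.

**Constraint 5.1.** For each intervened latent $z_i$ there is an index $k(i)$ such that $\hat z_{k(i)}$ is constant on each dataset that intervenes on $z_i$.

The shear in Theorem 4.1(b) satisfies this constraint for any number of interventions on $z_2,\dots,z_d$. So the threshold for identifying all latents affinely stays at $R_0$ as long as one latent is never intervened on.

### 5.1 One $do$ intervention per latent

**Assumption 5.2.** Each latent $z_i$ has a $do$ intervention at some value $z_i^*$. The point $z^*=(z_1^*,\dots,z_d^*)$ lies in the interior of $\mathcal Z$ and in the relative interior of each of these $d$ interventional supports. The Jacobian $Dg(z^*)$ has rank $d$.

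**Theorem 5.3.** *Suppose Assumptions 3.1 and 5.2 hold and $r(g)>R_1$. Then every autoencoder that has a locally Lipschitz encoder and satisfies Constraints 3.2 and 5.1 has $\hat z=\Lambda\Pi z+c$ on all supports. Here $\Lambda$ is invertible and diagonal, and $\Pi$ is a permutation matrix.*

When $R_1<r(g)\le R_0$, reconstruction alone need not give affine identification, so the interventions must remove nonlinear ambiguities too. The proof, in Appendix A.2, shows that they force the change of coordinates to have no quadratic terms at $z^*$. Magnification can then produce only shears of degree at least three, and these share a space of dimension at most $R_1$.

### 5.2 Several $do$ interventions on one latent

At rank $R_1$, no number of interventions guarantees identification up to shift and scaling. Let $g$ list the monomials counted by $R_1$, and substitute
$$z_1=\hat z_1+\varepsilon\hat z_1^2,\qquad z_j=\hat z_j\quad(j\ge2).\tag{2}$$
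The resulting decoder has degree at most $s$. For small $\varepsilon\ne0$, the substitution is invertible on any given bounded box, and it respects every $do$ intervention there. It does not mix different latents, however. More interventions can still rule out such mixing.

**Assumption 5.4.** There is a polynomial map $\lambda$, of any degree, with $\lambda(g(z))=z$.

Both the full-rank and the sparse decoders of Ahuja et al. satisfy this with $\lambda$ linear.

**Theorem 5.5.** *Suppose Assumptions 3.1 and 5.4 hold, $z_i$ has $do$ interventions at $t\ge1$ distinct values, and $r(g)>R_t$. Then every autoencoder satisfying Constraints 3.2 and 5.1 has*
$$z_i=\phi(\hat z_{k(i)})$$
*on all supports, for a univariate polynomial $\phi$ of degree at most $t$.*

For $t=1$, this is the conclusion of Theorem 5.3 of Ahuja et al., at asymptotically half the rank. For general $t$, the conclusion is exact, whereas their Theorem A.12 for smooth decoders is approximate.

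If $f$ is continuous and $\mathcal Z$ is convex, then $\hat z_{k(i)}$ takes finitely many values on each slice $\mathcal Z\cap\{z_i=c\}$, and is therefore constant there. In that case $z_i$ and $\hat z_{k(i)}$ determine each other on $\mathcal Z$. The proof of the theorem is in Appendix A.3, which also shows that Assumption 5.4 cannot simply be dropped.

### 5.3 Matching lower bounds

**Theorem 5.6.** *Let $1\le t<s$. There is a polynomial $g$ of degree $p$, with a linear left inverse and $r(g)=R_t$, for which the following holds. Take any latent distributions supported in a common bounded set, with $\mathcal Z$ having non-empty interior. Allow $t$ $do$ interventions on $z_1$ and any number on the other latents. Then some autoencoder with a smooth encoder satisfies Constraints 3.2 and 5.1, and yet $z_1$ is not a function of any single $\hat z_k$.*

Thus Theorem 5.3 is sharp, and so is Theorem 5.5 for every $t<s$. If the intervention values are $c_1,\dots,c_t$, the counterexample is
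$$z_1=\hat z_1+\varepsilon\,\hat z_2\prod_{j=1}^t(\hat z_1-c_j),\qquad z_k=\hat z_k\quad(k\ge2).\tag{3}$$

This obstruction is not specific to autoencoders. Suppose $z$ follows an acyclic structural causal model in which $z_2$ is not a descendant of $z_1$. Substituting (3) gives an acyclic model for $\hat z$, in which node 2 may become a parent of node 1 and of its children. Each of the given interventions on $z$ is a $do$ intervention on $\hat z$.

For $s=p$ we obtain two causal models, with decoders of degree $p$ and rank $R_t$, that give the same distribution of $x$ in every dataset. The second decoder is injective on a neighborhood of the supports, though not on all of $\mathbb R^d$.

## 6 Extensions to Independent Support & Wider Codes

The vertex of a box can play the role of $z^*$ in Theorem 5.3.

**Theorem 6.1.** *Suppose Assumption 3.1 holds, $\mathcal Z$ is a compact axis-parallel box, $Dg$ has rank $d$ at some vertex, and $r(g)>R_1$. Suppose an autoencoder with a locally Lipschitz encoder satisfies Constraint 3.2, and $f(g(\mathcal Z))$ is the product of its $d$ coordinate projections. Then $\hat z=\Lambda\Pi z+c$ as in Theorem 5.3.*

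Example (2) maps boxes to boxes, so this threshold is also sharp. For $d>2$, the product condition is stronger than the pairwise condition of Ahuja et al.

At full rank, Theorem 4.1 lets the learner nearly double the degree. There is no such slack in the dimension of the code.

**Proposition 6.2.** *Let $p\ge2^{d+2}$, and let Assumption 3.1 hold, with $g$ of any rank. There is an autoencoder with $d+1$ code coordinates and a decoder of degree at most $p$ that reconstructs exactly, and for which no nonconstant affine function of $z$ is an affine function of $\hat z$.*

Both proofs are in Appendix A.4.

## 7 Conclusions

The full-rank assumption for polynomial decoders can be relaxed to explicit thresholds and no further, and the thresholds measure how much rank interventions replace. They are worst-case statements, so a particular decoder of lower rank may still be identifiable. We have assumed exact reconstruction and have not studied stability under noise. We also leave open whether Assumption 5.4 can be removed from Theorem 5.5 when $t=1$.

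## A Proofs and Technical Details

**Preliminaries and notation.** Let $\mathcal P_k$ be the space of complex polynomials in $d$ variables of degree at most $k$. We write $y$ for the argument of $h$, and we extend real-analytic germs holomorphically. We use four standard facts (Bochnak et al., 1998; Mumford, 1976).

- **(F1)** A semialgebraic subset of $\mathbb R^d\times\mathbb R^d$ whose first projection contains a ball contains the graph of an analytic map on a smaller ball.
- **(F2)** A dominant morphism between irreducible complex varieties of equal dimension is a finite unramified covering over a non-empty smooth Zariski-open set. If the covering has one sheet, the morphism is birational.
- **(F3)** A rational function that is holomorphic at a point of $\mathbb C^d$ can be written with a denominator that does not vanish there.
- **(F4)** A polynomial map does not increase the dimension of the Zariski closure of a set.

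For a holomorphic germ $a$ on $\mathbb C^d$ with invertible Jacobian, define the *shared dimension*
$$\rho(a)=\dim\{F\in\mathcal P_p:\ F=\hat F\circ a\text{ for some }\hat F\in\mathcal P_s\}.$$
It is unchanged when $a$ is composed on either side with an invertible affine map. We call $a$ *normalized* if $a(0)=0$ and $Da(0)=I$.

**Lemma A.1.** *Equation (1) holds. If $s=p\to\infty$ with $d$ and $t\ge1$ fixed, then $R_0/q\to2/3$ and $R_t/q\to1/(t+1)$.*

*Proof.* For $|\alpha|\le p$, put $\alpha_0=p-|\alpha|$ and write $\alpha_2=2j+e$ with $e\in\{0,1\}$. Eliminating $\alpha_1$ shows that $\alpha$ is not counted by $R_0$ exactly when
$$3j+(2\alpha_0+e)+\alpha_3+\dots+\alpha_d<2p-s.$$
Similarly, it is not counted by $R_1$ exactly when $2\alpha_0+\alpha_2+\dots+\alpha_d<2p-s$. Since $2p-s\le p$, either inequality already forces $\alpha_1\ge0$. The quantity $2\alpha_0+e$ runs once through $\mathbb N$. Summing over $j$ in the first case and over $\alpha_0$ in the second gives (1).

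For $s=p$, the numbers $q-R_0$ and $R_t$ count lattice points in simplices of volume $p^d/(3\,d!)$ and $p^d/((t+1)\,d!)$. Since $q\sim p^d/d!$, the limits follow. ∎

### A.1 Affine identification

Assume Assumption 3.1 and Constraint 3.2. A *branch* is a real-analytic germ $a$ with invertible Jacobian and $h\circ a=g$. Affine changes of $z$ and $y$ normalize a branch, and they preserve injectivity, degrees and rank.

**Lemma A.2.** *A branch exists, and every branch has $\rho(a)\ge r(g)$. If some branch $a$ is affine, then $\hat z=a(z)$ on all supports.*

*Proof.* Apply (F1) to $\{(z,y):h(y)=g(z)\}$. This gives an analytic $a$ on a ball with $h\circ a=g$. Since $g$ is injective, the constant rank theorem gives a point of the ball where $Dg$ has rank $d$. At that point $Da$ is invertible.

The inequality holds because $1,g_1,\dots,g_n$ lie in the space defining $\rho(a)$. If $a$ is affine, then $h\circ a=g$ is a polynomial identity, so $h$ is injective. Then $h(\hat z)=g(z)$ forces $\hat z=a(z)$. ∎

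**Lemma A.3 (Rescaling).** *Let $a$ be normalized, and let $T_\varepsilon=\operatorname{diag}(\varepsilon^{w_1},\dots,\varepsilon^{w_d})$ with weights $w\in\mathbb N^d$. Suppose $a_\varepsilon=T_\varepsilon^{-1}\circ a\circ T_\varepsilon$ converges to $a_0$ uniformly on a polydisc around $0$ as $\varepsilon\to0$. Then $\rho(a)\le\rho(a_0)$.*

*Proof.* All the $a_\varepsilon$, including $a_0$, are normalized. So $\rho(a_\varepsilon)$ is the dimension of the kernel of the linear map $(F,\hat F)\mapsto F-\hat F\circ a_\varepsilon$ on $\mathcal P_p\oplus\mathcal P_s$. This dimension equals $\rho(a)$ for $\varepsilon\ne0$. For convergent linear maps on a finite-dimensional space, the dimension of the kernel cannot drop in the limit. ∎

**Lemma A.4 (Shears).** *Let $\sigma_m(z)=(z_1+z_2^m,z_2,\dots,z_d)$. Then $\rho(\sigma_2)=R_0$, and $\rho(\sigma_m)\le R_1$ for $m\ge3$.*

*Proof.* Put $y=\sigma_m(z)$. For $\alpha\in\mathbb N^d$, write $\alpha_2=mj+e$ with $0\le e<m$, and set
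$$E_\alpha=z_1^{\alpha_1}\,y_1^{\,j}\,z_2^{\,e}\,z_3^{\alpha_3}\cdots z_d^{\alpha_d}.$$
As a polynomial in $z$, its top-degree part is $z^\alpha$. As a polynomial in $y$, its top-degree part is $\pm y_1^jy_2^{m\alpha_1+e}y_3^{\alpha_3}\cdots y_d^{\alpha_d}$. In each system these monomials are distinct for distinct $\alpha$. So the $E_\alpha$ form a basis, and in each system the degree of a linear combination is the largest degree of its terms. The shared space is therefore spanned by the $E_\alpha$ with
$$|\alpha|\le p,\qquad|\alpha|+(m-1)\big(\alpha_1-\lfloor\alpha_2/m\rfloor\big)\le s.\tag{4}$$
For $m=2$ there are $R_0$ of these.

Let $C_m$ be the set of $\alpha$ with $|\alpha|\le p$ that violate the second inequality in (4). Every $\alpha\in C_3$ has $\alpha_1>\lfloor\alpha_2/3\rfloor$, so $C_3\subseteq C_m$ for $m\ge3$. It remains to inject the set $C=\{\alpha:|\alpha|\le p,\ |\alpha|+\alpha_1>s\}$, which has size $q-R_1$, into $C_3$.

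Let $\alpha\in C$ and $\alpha_0=p-|\alpha|$. Then $\alpha_1-\alpha_0>s-p\ge0$. Write $\alpha_0=2j+\eta$ and $\alpha_2=3k+e$, with $\eta\in\{0,1\}$ and $e\in\{0,1,2\}$. Define
$$\beta=(\alpha_1+k-j,\ 3j+e,\ \alpha_3,\dots,\alpha_d).$$
Then $\beta_1\ge0$ and $p-|\beta|=2k+\eta$. So $|\beta|\le p$, and $\beta$ determines $j,e,k,\eta$, and hence $\alpha$. Finally,
$$|\beta|+2(\beta_1-j)=p+2(\alpha_1-\alpha_0)+\eta>s,$$
so $\beta\in C_3$. ∎

Let $a$ be normalized and let $v\in\mathbb R^d\setminus\{0\}$. Call $v$ *straight* if $a(\tau v)\in\mathbb Cv$ for all small $\tau$. Otherwise there are $m\ge2$ and $v'\notin\mathbb Cv$ with
$$a(\tau v)\equiv\tau^mv'+O(\tau^{m+1})\pmod{\mathbb Cv},$$
and we call $v$ *bent of order $m$*.

**Lemma A.5.** *If some $v$ is bent of order $m$, then $\rho(a)\le\rho(\sigma_m)$.*

*Proof.* Conjugate $a$ by a linear map so that $v=e_2$ and $v'=e_1$. Give $z_2$ weight $1$ and every other variable weight $m$.

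Every nonlinear monomial has weight at least $2$, so the second component of $a_\varepsilon$ tends to $z_2$. The only nonlinear monomials of weight at most $m$ are $z_2^2,\dots,z_2^m$. In the other components of $a$, the only such term is $z_2^m$, which occurs in the first component with coefficient $1$. Hence $a_\varepsilon\to\sigma_m$, and Lemma A.3 applies. ∎

**Lemma A.6.** *If $r(g)>R_1$, then every branch is birational.*

*Proof.* Let $a$ be a branch. The sets $g(\mathbb C^d)$ and $h(\mathbb C^d)$ have the same Zariski closure $Y$. It has dimension $d$, because $Dg$ has rank $d$ somewhere. By (F2), both maps are unramified coverings over a non-empty smooth Zariski-open set $Y_0\subseteq Y$. We show that each has one sheet. It follows that $a=h^{-1}\circ g$ is birational.

Suppose $h$ has at least two sheets. Choose $x_0\in Y_0$, and choose complex affine coordinates $y$ in which $h(0)=h(e_1)=x_0$. The space $\hat V=\operatorname{span}\{1,h_1,\dots,h_n\}$ has dimension $r(g)$. A nonzero $\hat F\in\hat V$ has the form $\ell\circ h$ with $\ell$ affine. Its orders of vanishing at $0$ and at $e_1$ both equal the order of $\ell|_Y$ at $x_0$. This is also the order of the nonzero polynomial $\ell\circ g$ at a preimage of $x_0$, so it is at most $p$.

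Order monomials by degree and then lexicographically, and let $y^\alpha$ be the lowest monomial of $\hat F$. Then $|\alpha|$ is the common order of vanishing, so $|\alpha|\le p$. The coefficient of $y_2^{\alpha_2}\cdots y_d^{\alpha_d}$ in $\hat F$ is a nonzero polynomial in $y_1$ of degree at most $s-|\alpha|+\alpha_1$. It vanishes to order at least $\alpha_1$ at both $0$ and $1$. Hence $|\alpha|+\alpha_1\le s$.

By Gaussian elimination, $\dim\hat V$ equals the number of distinct lowest monomials of its elements. So $r(g)\le R_1$, a contradiction. The same argument applies with $g$ in place of $h$, since $g$ also has degree at most $s$. ∎

**Lemma A.7.** *If $a$ is a normalized birational branch and $v$ is straight, then $a(\tau v)=\tau v$.*

*Proof.* Write $a(\tau v)=\varphi(\tau)v$. By (F3), applied to $a$ and $a^{-1}$, both $\varphi$ and its local inverse are rational. Since $\varphi(0)=0$ and $\varphi'(0)=1$, we get $\varphi(\tau)=\tau/(1+c\tau)$ for some $c$. Now $g(\tau v)=h(\varphi(\tau)v)$ is an identity of rational functions. If $c\ne0$, the polynomial $g(\tau v)$ stays bounded as $\tau\to\infty$, so it is constant. This contradicts the injectivity of $g$. ∎

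**Proof of Theorem 4.1.** (a) Take a normalized branch $a$. Then $\rho(a)\ge r(g)>R_0\ge R_1$. By Lemmas A.4 and A.5, every $v$ is straight. By Lemmas A.6 and A.7, $a$ is the identity. So the branch was affine before normalization, and Lemma A.2 applies.

(b) Let $g$ list the nonconstant $E_\alpha$ satisfying (4) with $m=2$. Then $r(g)=R_0$. The list contains $z_1,\dots,z_d$ because $s\ge2$, so $g$ has a linear left inverse $\lambda$. Take $h=g\circ\sigma_2^{-1}$, which is injective of degree at most $s$, and $f=\sigma_2\circ\lambda$. ∎

### A.2 One $do$ intervention per latent

**Lemma A.8.** *Let $\psi_1,\dots,\psi_{d-1}$ be univariate rational functions with $\psi_i(0)=1$, not all constant. Then*
$$a_0(z)=\big(z_1\psi_1(z_d),\dots,z_{d-1}\psi_{d-1}(z_d),z_d\big)$$
*has $\rho(a_0)\le R_1$.*

*Proof.* Relabel so that $\psi_1$ has a zero or a pole at some $\tau_0\in\mathbb C$. Let $\nu_i\in\mathbb Z$ be the order of $\psi_i$ at $\tau_0$, so $\nu_1\ne0$. Put $\delta=s-p$, and let $\pi(\xi)$ be the distance from $\xi$ to $[-\delta,0]$.

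Compare the coefficients of $z_1^{\gamma_1}\cdots z_{d-1}^{\gamma_{d-1}}$ in $F=\hat F\circ a_0$. The equation splits into the univariate equations
$$P_\gamma=\hat P_\gamma\prod_i\psi_i^{\gamma_i},\qquad\deg P_\gamma\le p-|\gamma|,\quad\deg\hat P_\gamma\le s-|\gamma|.$$
Each of $P_\gamma$ and $\hat P_\gamma$ determines the other. If $\nu\cdot\gamma>0$, then $P_\gamma$ vanishes to order at least $\nu\cdot\gamma$ at $\tau_0$. If $\nu\cdot\gamma<0$, then $\hat P_\gamma$ vanishes there to order at least $-\nu\cdot\gamma$. The solutions for $\gamma$ therefore have dimension at most $\big(p-|\gamma|+1-\pi(\nu\cdot\gamma)\big)_+$. Summing over $\gamma\in\mathbb N^{d-1}$,
$$\rho(a_0)\le\#\{(\gamma,k):\ 0\le k\le p-|\gamma|,\ \ \pi(\nu\cdot\gamma)\le k\}.\tag{5}$$
On the other hand, setting $\gamma=(\alpha_1,\dots,\alpha_{d-1})$ and $k=p-|\alpha|$ gives
$$R_1=\#\{(\gamma,k):\ 0\le k\le p-|\gamma|,\ \ \gamma_1\le k+\delta\}.\tag{6}$$

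If no two $\nu_i$ have opposite signs, then $\gamma_1\le|\nu\cdot\gamma|\le\pi(\nu\cdot\gamma)+\delta$. The set in (5) is then contained in the set in (6).

Otherwise, relabel so that $\nu_1\nu_2<0$. Fix $k$, the sum $m=\gamma_1+\gamma_2$, and the remaining $\gamma_i$, subject to $0\le k\le p-|\gamma|$. As $\gamma_1$ runs from $0$ to $m$, the value $\nu\cdot\gamma$ runs through an arithmetic progression with step at least $2$ in absolute value. At most $\min(m+1,\,k+\delta+1)$ of its terms lie in $[-\delta-k,k]$. This minimum is exactly the corresponding count in (6). Summing proves the lemma. ∎

**Lemma A.9.** *Suppose $r(g)>R_1$. Let $a$ be a branch at $0$ whose $i$-th component vanishes on $\{z_i=0\}$ for every $i$. Then $a$ is linear and diagonal.*

*Proof.* Write the $i$-th component as $z_iu_i(z)$, and rescale $y$ so that $u_i(0)=1$. Then $a$ is normalized. It is birational by Lemma A.6, so by (F3) each $u_i$ restricts to a rational function on each coordinate axis. Each $e_j$ is straight, so Lemma A.7 gives $u_j(\tau e_j)=1$.

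Apply Lemma A.3 with weights $(1,\dots,1,0)$. The limit is the map $a_0$ of Lemma A.8, with $\psi_i(\tau)=u_i(\tau e_d)$. Since $\rho(a_0)\ge r(g)>R_1$, every $\psi_i$ is constant. The same argument applies to every axis. Hence $Du_i(0)=0$ for all $i$, and $a(z)=z+O(\|z\|^3)$.

A bent vector would therefore have order $m\ge3$. Lemmas A.4 and A.5 would then give $\rho(a)\le R_1$, a contradiction. So every vector is straight, and $a$ is the identity by Lemma A.7. ∎

**Lemma A.10.** *Suppose $f$ is locally Lipschitz, $Dg(0)$ has rank $d$, and $[0,\varepsilon]^d\subseteq\mathcal Z$ for some $\varepsilon>0$. Then $f\circ g$ agrees, on a neighborhood of $0$ in $\mathcal Z$, with a branch at $0$.*

*Proof.* Put $y_0=f(g(0))$. For $z\in\mathcal Z$ near $0$ we have $\hat z-y_0=O(\|z\|)$. Expanding $g(z)=h(\hat z)$ gives
$$Dg(0)\,z=Dh(y_0)(\hat z-y_0)+O(\|z\|^2).$$
Let $z\to0$ along each positive axis. This shows that the image of $Dh(y_0)$ contains that of $Dg(0)$, so $Dh(y_0)$ has rank $d$.

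Choose a linear $L:\mathbb R^n\to\mathbb R^d$ such that $L\,Dh(y_0)$ is invertible. By continuity, $f\circ g$ agrees near $0$ in $\mathcal Z$ with the analytic germ $a=(L\circ h)^{-1}\circ L\circ g$. The identity $h\circ a=g$ extends from the orthant to a neighborhood of $0$ by analyticity. The chain rule then shows that $Da(0)$ is invertible. ∎

**Proof of Theorem 5.3.** Translate so that $z^*=0$ and $f(g(0))=0$, and take the branch $a$ from Lemma A.10. By Assumption 5.2 and Constraint 5.1, component $k(i)$ of $a$ vanishes on $\{z_i=0\}$ near $0$. Its gradient at $0$ is thus a nonzero multiple of $e_i$, so $i\mapsto k(i)$ is a permutation. Reorder the code coordinates, and apply Lemma A.9 and then Lemma A.2. ∎

### A.3 Several $do$ interventions

**Proof of Theorem 5.5.** Relabel so that $i=k(i)=1$. The polynomial map $b=\lambda\circ h$ satisfies $b(\hat z)=z$ on all supports. By (F4), the observational codes are Zariski dense. Since $g\circ b=h$ at every code, this identity holds everywhere.

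In the $j$-th interventional dataset, $z$ lies in $H_j=\{z_1=c_j\}$ and $\hat z$ lies in some hyperplane $\hat H_j=\{y_1=\hat c_j\}$. The latents are Zariski dense in $H_j$, so by (F4) the codes are Zariski dense in $\hat H_j$. Hence $b_1=c_j$ on $\hat H_j$, and $b(\hat H_j)$ is Zariski dense in $H_j$. In particular, the $\hat c_j$ are distinct.

We claim that $\deg b_1\le t$. Suppose instead that $\deg b_1\ge t+1$. Let $V_k$ be the subspace of $\operatorname{span}\{1,g_1,\dots,g_n\}$ consisting of multiples of $(z_1-c_1)^k$. For $F=(z_1-c_1)^kQ\in V_k$, we have $\deg F\le p$ and $\deg(F\circ b)\le s$. Therefore
$$\deg Q\le p-k,\qquad\deg(Q\circ b)\le s-(t+1)k.$$
Both linear maps $F\mapsto Q|_{H_1}$ and $F\mapsto(Q\circ b)|_{\hat H_1}$ have kernel $V_{k+1}$. For the second map, this uses the density of $b(\hat H_1)$ in $H_1$. It follows that
$$\dim V_k/V_{k+1}\le\#\{\gamma\in\mathbb N^{d-1}:\ |\gamma|\le\min(p-k,\ s-(t+1)k)\}.$$
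Summing over $k$ gives $r(g)\le R_t$, a contradiction.

Let $\phi_0$ be the polynomial of degree less than $t$ with $\phi_0(\hat c_j)=c_j$ for all $j$. Then $b_1(y)-\phi_0(y_1)$ is divisible by $\prod_j(y_1-\hat c_j)$ and has degree at most $t$. The quotient is constant, so $b_1$ depends only on $y_1$. Take $\phi=b_1$. ∎

**Proof of Theorem 5.6.** Let $g$ list the nonconstant monomials $z^\alpha$ counted by $R_t$. Then $r(g)=R_t$. The list contains $z_2^p$. Since $t<s$, it also contains $z_1,\dots,z_d$, so $g$ has a linear left inverse $\lambda$.

Let $z=b(\hat z)$ be the map (3), and put $h=g\circ b$. The monomial $z^\alpha$ becomes a polynomial of degree $|\alpha|+t\alpha_1\le s$.

Suppose all supports lie in $[-M,M]^d$. Choose $\varepsilon>0$ so small that, for every $|y_2|\le2M$, the map $y_1\mapsto b_1(y_1,y_2)$ has positive derivative on $[-3M,3M]$ and its image contains $[-2M,2M]$. Inverting it gives an analytic right inverse $a$ of $b$ on $(-2M,2M)^d$. Let $f$ be $a\circ\lambda$, multiplied by a smooth cutoff that equals $1$ on the data. Then Constraint 3.2 holds.

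We have $\hat z_k=z_k$ for $k\ge2$, and $\hat z_1=c_j$ whenever $z_1=c_j$. So Constraint 5.1 holds. The codes contain an open set, and on it $z_1=b_1(\hat z)$ depends on both $\hat z_1$ and $\hat z_2$. ∎

**The role of Assumption 5.4.** Let $s=p\ge3$, and put
$$u(z)=z_1^3+z_1+z_1z_2^2,\qquad\hat u(y)=u(y)+\tfrac12(y_1^3-y_1).$$
Let $g$ list the products $u^{\alpha_1}z_2^{\alpha_2}\cdots z_d^{\alpha_d}$ of degree at most $p$, and let $h$ list the same products with $\hat u$ and $y$. Both $u$ and $\hat u$ are increasing analytic diffeomorphisms in their first variable. So $g$ and $h$ are injective with the same image, and $r(g)=R_2>R_3$.

The code satisfies $\hat z_1=z_1$ exactly when $z_1\in\{-1,0,1\}$. For any other $z_1$, we have $\hat z_1\ne z_1$ but $\hat z_1\to z_1$ as $z_2\to\infty$, so $\hat z_1$ depends on $z_2$. Thus three interventions, at $-1$, $0$ and $1$, fail to disentangle $z_1$ although $r(g)>R_3$.

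### A.4 Independent support and wider codes

**Proof of Theorem 6.1.** The map $f\circ g$ is continuous and injective on the compact box $\mathcal Z$, so it is a homeomorphism onto its image $\hat{\mathcal Z}$. This image is compact, connected and a product, so it is a box.

Translate and reflect so that the given vertex is $0$ and $\mathcal Z$ lies in the positive orthant. By Lemma A.10, the homeomorphism extends near $0$ to a branch $a$. A local diffeomorphism maps tangent cones to linearly isomorphic cones. Hence $a(0)$ is a vertex of $\hat{\mathcal Z}$, and points interior to facets go to points interior to facets.

By connectedness, each facet through $0$ goes, near $0$, into a single facet through $a(0)$. So for each $i$, some component of $a-a(0)$ vanishes on an open part of $\{z_i=0\}$. By analyticity, it vanishes on this hyperplane near $0$. We conclude as in the proof of Theorem 5.3. ∎

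**Proof of Proposition 6.2.** Since $g$ is injective, we may define the code by
$$y_1=z_1^2,\qquad y_i=z_i^2+z_{i-1}\quad(2\le i\le d),\qquad y_{d+1}=z_d+z_1^4.$$
Then $z_d=y_{d+1}-y_1^2$ and $z_{i-1}=y_i-z_i^2$. So $z_i$ is a polynomial in $y$ of degree at most $2^{d+1-i}$. Every monomial $z^\eta$ with $\eta\in\{0,1\}^d$ is therefore a polynomial in $y$ of degree less than $2^{d+1}$.

As a polynomial in $z$, the product $y_1^{\beta_1}\cdots y_d^{\beta_d}z^\eta$ has top-degree part $z^{2\beta+\eta}$. Hence the products with $|2\beta+\eta|\le p$ span $\mathcal P_p$. Each of them is a polynomial in $y$ of degree at most $p/2+2^{d+1}\le p$. So $g(z)=h(y)$ for some polynomial $h$ of degree at most $p$.

Finally, the nonlinear terms $z_1^2,\dots,z_d^2,z_1^4$ of the code coordinates are linearly independent. So no nonzero linear combination of the $y_i$ is affine in $z$. ∎
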